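\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\fa}{\mathfrak a}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Polyak--Ruppert Central Limit Theorem for Signum and Muon
with a Slow Momentum Buffer:\\ First Integrals Decide Efficiency}
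\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signum, normalized momentum and Muon move along $\nabla K(m_t)$, where $m_t$
is a momentum buffer and $K$ is a norm. They cannot be linearized at the
optimum. Can their averaged iterates still attain the sandwich covariance
$H^{-1}SH^{-1}$? We study a buffer that is slower than the iterate, with gain
$t^{-\gamma}$ and step size $t^{-\alpha}$, where $1/2<\gamma\le2/3$ and
$0<3\gamma/2-\alpha<(2\gamma-1)/20$. The objective is smooth and strongly
convex. The noise is nondegenerate, Lipschitz at the optimum, and has all
moments. For a class of norms covering Signum, normalized momentum and
exact-polar Muon (on matrices with a side of length at least three), we prove
a central limit theorem with covariance $H^{-1}(S+\Gamma)H^{-1}$. The excess
$\Gamma$ vanishes \emph{if and only if} $p$ is orthogonal to every compactly
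supported Sobolev first integral of the Hamiltonian $K(p)+\frac12q^\top Hq$.
Both outcomes occur. Averaged Signum is efficient whenever $H$ is diagonal,
even under skewed and correlated noise. For
$H=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$ it is
inefficient under every admissible noise law, because invariant tori surround
an explicit asymmetric periodic orbit.
\end{abstract}

\section{Introduction}

Averaging turns stochastic gradient descent (SGD) into an efficient estimator.
Let $H$ be the Hessian and $S$ the gradient covariance at the minimizer $x^*$.
The average $\overline x_n$ of the first $n$ iterates satisfies
\begin{equation}\label{eq:pr}
\sqrt n\,(\overline x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1})
\end{equation}
\cite{PJ,Ruppert}, and we call any method with this limit \emph{efficient}.
An and Huo \cite{AH} proved \eqref{eq:pr} for SA-Adam, whose momentum buffer
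evolves more slowly than its iterate. Their proof inverts the linear drift of
the pair (iterate, buffer). They ask for a structural explanation of the
cancellation that results.

Several widely used optimizers have no linear drift to invert. Given stochastic
gradients $g_t$ and a norm $K$, they run
\begin{equation}\label{eq:alg}
m_t=(1-\rho_t)m_{t-1}+\rho_tg_t,\qquad
x_{t+1}=x_t-\eta_t\,k(m_t),\qquad k=\nabla K .
\end{equation}
The $\ell_1$ norm gives Signum \cite{Signum}, and the Euclidean norm gives
normalized momentum \cite{CM}. The nuclear norm gives Muon \cite{Muon}, here
with the exact polar factor and without look-ahead or weight decay. The map $k$
discards the size of the buffer and is discontinuous at $0$, the point to which
the buffer converges. Whether such a method can be efficient is therefore a
nonlinear question, even asymptotically.

\paragraph{The role of the slow buffer.}
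The natural size of $m_t$ is $\sqrt{\rho_t}$, so the effective step size
of \eqref{eq:alg} is $\eta_t/\sqrt{\rho_t}$. The time-scale separation
of \cite{AH} then reads
\[
\ell_t:=\eta_t/\rho_t^{3/2}\to\infty .
\]
In this regime the rescaled error $q$ and buffer $p$ make many revolutions of
the Hamiltonian system
\begin{equation}\label{eq:ham}
\dot q=-k(p),\qquad \dot p=Hq
\end{equation}
before friction or noise has an appreciable effect. Efficiency holds when the
buffer averages out. For a linear update $k(p)=Pp$ this is automatic, since
$p=-P^{-1}\dot q$ is a time derivative. For a norm, only $k(p)$ is
automatically a time derivative. An orbit can then carry a nonzero mean of $p$
until the noise moves the state to another orbit. We show that this is the only
obstruction to efficiency, and that it does occur.

\subsection{Contributions}

The results hold under Assumptions~\ref{ass:F}--\ref{ass:sched}. These require
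a smooth strongly convex objective, nondegenerate noise with all moments that
is Lipschitz at $x^*$, an admissible norm, and power schedules for which
$\ell_t$ grows as a sufficiently small power of $t$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \emph{A central limit theorem (CLT) without linearization}
(Theorem~\ref{thm:clt}). From any starting point, the average of \eqref{eq:alg}
obeys a functional CLT with covariance $H^{-1}(S+\Gamma)H^{-1}$. The matrix
$\Gamma$ depends only on $(K,H,S)$. It is given by a cell problem on the first
integrals of \eqref{eq:ham}.
\item \emph{An exact efficiency criterion} (Theorem~\ref{thm:crit}). We have
$\Gamma\succeq0$, and $\Gamma=0$ exactly when $p$ is orthogonal to all
compactly supported first integrals with square-integrable $p$-gradient. Thus
efficiency depends on $(K,H)$ and not on the noise. The system \eqref{eq:ham}
need be neither integrable nor ergodic.
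\item \emph{Efficient sign and normalized methods} (Theorem~\ref{thm:signum}(i),
Corollary~\ref{cor:euclid}). Signum is efficient when $H$ is diagonal, although
each step uses one sign per coordinate. Normalized momentum is efficient when
$H$ is a multiple of the identity.
\item \emph{Inefficiency caused by invariant tori}
(Theorem~\ref{thm:signum}(ii)). For
$H=\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$, Signum is
inefficient at $r=1/2$ and at almost every $r\in(1/3,(7+\sqrt{17})/16)$.
\end{enumerate}

\subsection{Related Work}

\emph{Averaging with momentum and preconditioning.}
The limit \eqref{eq:pr} is known for heavy-ball momentum \cite{Tang}, for
slowly varying preconditioners \cite{AH0}, and for their combination \cite{AH}.
Finite-budget corrections for linear momentum appear in \cite{Suv}. Dereich and
Jentzen \cite{DJ} prove a CLT for averaged Adam with fixed momentum parameters,
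centered at a zero of the Adam vector field. These analyses linearize a mean
field. Here the local limit remains nonlinear.

\emph{Sign, normalized and orthogonalized momentum.}
Our a priori bound adapts the descent argument of Cutkosky and Mehta \cite{CM}.
Their exponents $(\alpha,\gamma)=(3/4,1/2)$ are a corner of our region. Li and
Tan \cite{LT} study last-iterate stationarity of Muon with vanishing gain and
discuss the bias caused by a fixed gain. Paquette et al.\ \cite{Paq} compute
drift and volatility for sign and orthogonalized updates in high dimension.
The Hamiltonian view of such methods is established in deterministic
optimization \cite{Maddison,LionK}. I know of no earlier limit law for their
averages with a slow buffer.

\emph{Diffusions with a fast conservative drift.}
Averaging over Hamiltonian orbits is classical when the first integrals are
known \cite{FW}. The idea that \emph{Sobolev} first integrals govern a
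large-drift limit comes from the uniformly elliptic theory \cite{FP,BHN,CKRZ}.
Bedrossian and Liss \cite{BL} obtain spectral gaps of the right order for
weakly damped hypoelliptic systems with smooth conservative drift. Our drift is
discontinuous, and for Signum the local bracket condition fails in every open
orthant. We supplement velocity averaging \cite{GLPS} with a virial identity to
handle this. The orbit in Section~\ref{sec:signum} is a piecewise parabolic
analogue of the ``banana'' orbits of galactic dynamics \cite{MS}.

\paragraph{Outline.}
Section~\ref{sec:setup} gives the assumptions, and Section~\ref{sec:aug}
introduces the joint diffusion and its cell problem. Section~\ref{sec:clt}
contains the CLT and the criterion, which Section~\ref{sec:signum} applies.
Appendix~\ref{app:mix} analyzes the diffusion. Appendix~\ref{app:clt} transfers
the analysis to the algorithm.

\section{Setup and Assumptions}\label{sec:setup}

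The samples $\zeta_t$ are i.i.d.\ and generate the filtration $\cF_t$. We
observe $g_t=\nabla F(x_t)+\xi(x_t,\zeta_t)$. Write $\Delta_t=x_t-x^*$,
$\xi_t=\xi(x_t,\zeta_t)$ and $\xi_t^*=\xi(x^*,\zeta_t)$. The Euclidean norm is
$|\cdot|$, and $|v|_S^2=v^{*}Sv$. For a random vector,
$\|Z\|_r=(\E|Z|^r)^{1/r}$. Constants $c,C$ may change from line to line.

\subsection{Assumptions}

\begin{assumption}[Objective]\label{ass:F}
$F\in C^2(\R^d)$, $\mu I\preceq\nabla^2F\preceq LI$ with $\mu>0$, and
$|\nabla F(x)-H(x-x^*)|\le L|x-x^*|^2$ for all $x$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
$\E\xi(x,\zeta)=0$ and $S=\mathrm{Cov}\,\xi(x^*,\zeta)\succ0$. For every
$r<\infty$, $\|\xi(x^*,\zeta)\|_r<\infty$ and
$\|\xi(x,\zeta)-\xi(x^*,\zeta)\|_r\le C_r|x-x^*|$.
\end{assumption}

The noise may be discrete, skewed and state dependent. Let $k$ be a Borel
selection of $\partial K$ with $k(cp)=k(p)$ for $c>0$. Then $k$ is bounded,
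$k(p)\cdot p=K(p)$, and $k(p)\cdot v\le K(v)$ for all $v$.

\begin{assumption}[Admissible norm]\label{ass:K}
Either $K$ is the $\ell_1$ norm, or $\{p:\theta\cdot k(p)=b\}$ is Lebesgue-null
for all $\theta\ne0$ and $b\in\R$.
\end{assumption}

Section~\ref{sec:variants} verifies the second alternative for normalized
momentum and Muon.

\subsection{The Recursion}

We run \eqref{eq:alg} from $m_0=0$ and an arbitrary deterministic $x_1$.

\begin{assumption}[Slow buffer]\label{ass:sched}
$\rho_t=\rho_0t^{-\gamma}$ and $\eta_t=\eta_0t^{-\alpha}$, with
$\rho_0\in(0,1]$, $\eta_0>0$ and
\[
\tfrac12<\gamma\le\tfrac23,\qquad
0<\kappa:=\tfrac32\gamma-\alpha<\frac{2\gamma-1}{20}.
\]
\end{assumption}

Thus $\ell_t\asymp t^\kappa$, $\kappa<1/60$, $10\kappa<\gamma-\frac12$, and
$1-\gamma/2<\alpha<1$.

\section{The Augmented-State Framework}\label{sec:aug}

\subsection{Reduction to the Averaged Buffer}

Write $Z_t\prec z_t$ if $\|Z_t\|_r\le C_{r,\nu}t^\nu z_t$ for all $r<\infty$
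and $\nu>0$. A bound of this kind that holds uniformly over polynomially many
variables also holds for their maximum.

\begin{lemma}[A priori bound and decomposition]\label{lem:apriori}
Under Assumptions~\ref{ass:F}, \ref{ass:noise} and~\ref{ass:sched},
$|\Delta_t|+|m_t|\prec\ell_t\sqrt{\rho_t}$, and
\begin{equation}\label{eq:decomp}
\max_{j\le n}\Bigl|H\sum_{t\le j}\Delta_t-\sum_{t\le j}(m_{t-1}-\xi_t^*)\Bigr|
=o_P(\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
The tracking error $d_t=m_t-\nabla F(x_t)$ satisfies
$d_t=(1-\rho_t)(d_{t-1}+O(\eta_{t-1}))+\rho_t\xi_t$. Unrolling this recursion
and using Burkholder's inequality gives
\begin{equation}\label{eq:track}
\|d_t\|_r\le C_r\Bigl(\eta_t/\rho_t
+\sqrt{\rho_t}\,\bigl(1+\max_{j\le t}\|\Delta_j\|_r\bigr)\Bigr).
\end{equation}
Since $\nabla F(x_j)\cdot k(m_j)\ge K(\nabla F(x_j))-2K(d_j)$,
\[
F(x_{j+1})\le F(x_j)-\eta_j\bigl(c|\Delta_j|-C|d_j|-C\eta_j\bigr).
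\]
Fix a small $b>0$ and let $D=\max_{bt\le j\le t}(|d_j|+\eta_j)$. On this window
$\sqrt{F(x_j)-F(x^*)}\asymp|\Delta_j|$ decreases by at least $c\eta_j$ whenever
$|\Delta_j|\ge C_1D$. Otherwise $|\Delta_{j+1}|\le CD$. Deterministically,
$|\Delta_j|\le Cj^{1-\alpha}$. So for small $b$ and large $t$ the first
alternative cannot persist through the window, and $|\Delta_t|\le CD$.

Insert the deterministic bound in \eqref{eq:track}. Since $\alpha+\gamma/2>1$,
we get $|\Delta_t|\prec1$. A second application gives
$|d_t|+|\Delta_t|\prec\eta_t/\rho_t=\ell_t\sqrt{\rho_t}$, which proves the first
claim.

For the second, $g_t=m_{t-1}+(m_t-m_{t-1})/\rho_t$. By summation by parts, the
last term has partial sums $\prec\ell_n\rho_n^{-1/2}$. The partial sums of
$\nabla F(x_t)-H\Delta_t$ are $\prec n\rho_n\ell_n^2$, and those of
$\xi_t-\xi_t^*$ are $\prec\sqrt{n\rho_n}\,\ell_n$. All three exponents are less
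than $1/2$.
\end{proof}

For a linear update, $\sum m_t$ can also be summed by parts, as in \cite{AH}.
For \eqref{eq:alg} this works only for $\sum k(m_t)$. The remaining task is to
find the law of $\sum m_t$.

\subsection{The Joint Diffusion and Its First Integrals}

Freeze $\rho$ and $\ell$, and set $\eps=\ell^{-1/2}$, $p=m/\sqrt\rho$ and
$q=\eps\Delta/\sqrt\rho$. If one iteration takes time $\rho$, the recursion is
modeled by
\begin{equation}\label{eq:sde}
dq=-\eps^{-1}k(p)\,ds,\qquad dp=(\eps^{-1}Hq-p)\,ds+dB,
\end{equation}
where $B$ is a Brownian motion with covariance $S$. On finite intervals, $p$ is
an Ornstein--Uhlenbeck process with an added bounded path-dependent drift.
Girsanov's theorem therefore gives weak existence and uniqueness, and hence the
Markov property.

For functions on $\R^{2d}$, the symbols $\nabla$ and $\dv$ act on $p$ only, and
integrals are with respect to $dq\,dp$. Put
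\[
\En=K(p)+\tfrac12q^\top Hq,\qquad R=\sqrt{1+\En},\qquad
X=-k(p)\cdot\nabla_q+Hq\cdot\nabla,\qquad \|f\|_{(b)}=\|e^{bR}f\|_{L^2}.
\]
The vector field $X$ is divergence free, and $X\En=0$ almost everywhere.

\begin{definition}[First integrals]
A real function $\psi$ is a \emph{first integral} if
$\psi,\nabla\psi\in L^2_{\rm loc}$ and $\int\psi X\varphi=0$ for all
$\varphi\in C_c^\infty$. Let $\cJ$ be the space of first integrals with
$\|\psi\|_{(1/2)}+\|\nabla\psi\|_{(1/2)}<\infty$.
\end{definition}

By mollification, compactly supported Lipschitz $\varphi$ are also allowed. So
a first integral may be multiplied by a smooth cutoff in $\En$.

We also need the chain rule for $X$ on functions with
$v,\nabla v,Xv\in L^2_{\rm loc}$. Mollify $v$ in $q$ only, at scale $\delta$.
The result is in $H^1_{\rm loc}$. This mollification commutes with
$k(p)\cdot\nabla_q$, and its commutator with $Hq\cdot\nabla$ is $O(\delta)$ in
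$L^2_{\rm loc}$. The chain rule for Lipschitz $C^1$ maps follows. By uniform
approximation, a Lipschitz function of finitely many first integrals is again a
first integral.

\subsection{Uniform Mixing and the Cell Problem}

Let $\cP_s$ denote the evolution of signed densities under \eqref{eq:sde}.

\begin{proposition}[Mixing uniformly in $\eps$]\label{prop:mix}
Let $H,S\succ0$ and let $K$ be admissible. There are $\eps_0,c,C>0$ such that,
for $\eps\le\eps_0$, the diffusion has an even invariant density $f_\eps$ with
$\|f_\eps\|_{(7/4)}\le C$, and
\[
\|\cP_sf\|_{(3/4)}\le Ce^{-cs}\|f\|_{(5/4)}\qquad\text{whenever }\int f=0 .
\]
\end{proposition}

When tested against a first integral, the fast part of the generator
disappears. What remains is the form
\[
\fa(v,\psi)=\int\bigl(pv+\tfrac12S\nabla v\bigr)\cdot\nabla\psi .
\]

\begin{proposition}[Cell problem]\label{prop:cell}
Under the same hypotheses there are unique $f_*\in\cJ$ and $y\in\cJ^d$ with
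$\int f_*=1$, $\int y=0$, and
\begin{equation}\label{eq:cell}
\fa(f_*,\psi)=0,\qquad \fa(y_i,\psi)=\int p_if_*\psi
\qquad(\psi\in\cJ,\ i\le d).
\end{equation}
Moreover $f_*>0$ a.e.\ and $\nabla f_*/f_*\in L^2_{\rm loc}$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\int(py^\top+yp^\top).
\end{equation}
For the stationary diffusion, $Y^\circ_T=\int_0^Tp_s\,ds-B_T$ has mean zero,
and $T^{-1}\mathrm{Cov}\,Y_T^\circ\to S+\Gamma$ as $\eps\to0$ and $T\to\infty$
jointly.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:mix}.

\section{Asymptotic Normality and the Efficiency Criterion}\label{sec:clt}

\subsection{The Polyak--Ruppert CLT}

\begin{theorem}[CLT with a slow buffer]\label{thm:clt}
Under Assumptions~\ref{ass:F}--\ref{ass:sched}, with $\Gamma$ as
in \eqref{eq:Gamma},
\[
\sqrt n\,(\overline x_n-x^*)\xrightarrow{d}
\mathcal N\bigl(0,\;H^{-1}(S+\Gamma)H^{-1}\bigr).
\]
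More generally, $(n^{-1/2}\sum_{t\le nu}\Delta_t)_{0\le u\le1}$ converges
weakly to a Brownian motion with this covariance.
\end{theorem}

The proof is in Appendix~\ref{app:clt}. Because \eqref{eq:ham} may be chaotic,
we do not compare trajectories driven by the same noise. We use a small
feedback drift to make a diffusion follow the algorithm, and remove that drift
by Girsanov's theorem.

\subsection{The First-Integral Criterion}

\begin{theorem}[Efficiency criterion]\label{thm:crit}
Let $H,S\succ0$ and let $K$ be admissible. Then $\Gamma\succeq0$, and for each
$e\in\R^d$,
\begin{equation}\label{eq:crit}
e^\top\Gamma e=0\iff\int(e\cdot p)\,\psi=0
\ \text{ for every compactly supported first integral }\psi .
\end{equation}
In particular, the kernel of $\Gamma$ does not depend on $S$.
\end{theorem}

\begin{proof}
Write $v=e\cdot y$ and $f=f_*$, so that $e^\top\Gamma e=2\int(e\cdot p)v$. If
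the right side of \eqref{eq:crit} holds, apply it to energy cutoffs of $v$.
This gives $e^\top\Gamma e=0$.

For the other claims, let $\clip_M$ be projection onto $[-M,M]$ and put
$u=\clip_M(v/(f+\delta))$. Both $u$ and $u^2$ lie in $\cJ$. Almost everywhere on
$\{\nabla u\ne0\}$ we have $v=u(f+\delta)$. Hence
\[
\int(e\cdot p)fu=\fa(v,u)
=\fa(f,u^2/2)-\frac{d\delta}2\int u^2+\frac12\int(f+\delta)|\nabla u|_S^2 .
\]
The first term on the right is zero. Since $f>0$ a.e.,
$\delta\int u^2\le M\int\delta|v|/(f+\delta)\to0$. Let $\delta\to0$ and then
$M\to\infty$. Dominated convergence and Fatou's lemma give
\[
e^\top\Gamma e\ge\int\frac1f\Bigl|\nabla v-\frac vf\nabla f\Bigr|_S^2\ge0 .
\]

Suppose $e^\top\Gamma e=0$. Then $\nabla v=(v/f)\nabla f$, and so
$|\nabla u|\le M\frac{\delta}{f+\delta}\frac{|\nabla f|}{f}\to0$ in
$L^2_{\rm loc}$. Thus $\clip_M(v/f)$ is a first integral with zero
$p$-gradient. It is constant by Lemma~\ref{lem:rigid}(i). This holds for all
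$M$, and $\int v=0$, so $v=0$.

Equation \eqref{eq:cell} now gives $\int(e\cdot p)f\psi=0$ for all
$\psi\in\cJ$. For a bounded, compactly supported first integral $\psi$, use the
test function $\psi/(f+\delta)$ and let $\delta\to0$. Truncation removes the
boundedness restriction.
\end{proof}

For example, if the energy is the only first integral, up to composition, then
all first integrals are even and $\Gamma=0$.

\section{The Signum Theorem and Variants}\label{sec:signum}

\subsection{An Asymmetric Elliptic Orbit}

Let $K$ be the $\ell_1$ norm on $\R^2$, and let
$H_r=\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$. Put
$u=p_1+p_2$ and $v=p_1-p_2$. After a constant rescaling of
time, \eqref{eq:ham} becomes
\begin{equation}\label{eq:uv}
\ddot u=-A\operatorname{sign}(u)\mathbf 1_{|u|>|v|},\qquad
\ddot v=-\operatorname{sign}(v)\mathbf 1_{|v|>|u|},\qquad A=\frac{1+r}{1-r},
\end{equation}
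with energy $\max(|u|,|v|)+\dot u^2/(2A)+\dot v^2/2$. Write $A=2+\tau/2$. The
interval $1/3<r<(7+\sqrt{17})/16$ corresponds to $0<\tau<3+\sqrt{17}$.

\begin{lemma}\label{lem:orbit}
For $0<\tau<3+\sqrt{17}$, system \eqref{eq:uv} has a periodic orbit on which
$u$ has positive mean. Its return map at fixed energy is real analytic and area
preserving. The multipliers are $e^{\pm2i\vartheta}$, where
\begin{equation}\label{eq:trace}
2\cos\vartheta=\frac{4\tau^2(4+5\tau+2\tau^2)}{(4+3\tau)^2(4+\tau)}-2\in(-2,2).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The orbit.} Let $b=\tau+\tau^2/2$. Integrating the constant accelerations
$(A,0)$, $(0,-1)$ and $(-A,0)$ in turn gives
\[
\begin{array}{c|cccc}
s&0&1&1+\tau&2+\tau\\ \hline
(u,v)&(-\tau-A/2,\,0)&(-\tau,\,\tau)&(b,\,b)&(b+A/2,\,b)\\
(\dot u,\dot v)&(0,\,\tau)&(A,\,\tau)&(A,\,0)&(0,\,0)
\end{array}
\]
The three open arcs lie in $\{u<-|v|\}$, $\{v>|u|\}$ and $\{u>|v|\}$. For the
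middle arc, note that $v+u$ increases and $v-u$ is concave. So the arcs
solve \eqref{eq:uv}.

Extend the solution by time reversal at $s=2+\tau$, and by time reversal
combined with $v\mapsto-v$ at $s=0$. It becomes periodic with period
$4(2+\tau)$. Over each quarter period,
\[
\int u\,ds=\Bigl(-\tau-\frac A3\Bigr)+\frac{\tau^3}4+\Bigl(b+\frac A3\Bigr)
=\frac{\tau^2}2+\frac{\tau^3}4>0 .
\]
All crossings of $|u|=|v|$ are transversal and avoid the origin. The return map
to $\{\dot u=0\}$ near the initial point is therefore analytic. At fixed energy
it preserves $dv\wedge d\dot v$.

\emph{Linearization.} Start with $(\delta v,\delta\dot v)=(w,z)$ and
$\delta\dot u=0$. Fixing the energy forces $\delta u=\tau z$. To first order,
the first crossing occurs earlier by
\[
j_1=\frac{w+(1+\tau)z}{A+\tau},
\]
which changes the velocity by $j_1(-A,-1)$. At time $1+\tau$ we then have
$\delta u=\tau z-A\tau j_1$ and $\delta v=Aj_1$. The second crossing occurs
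earlier by $j_2=(\delta u-\delta v)/A$, which changes the velocity by
$j_2(-A,1)$. At the rest point, where $\dot v=\ddot v=0$, we obtain
\[
\delta\dot v=\frac{A+\tau}Az-(2+\tau)j_1,\qquad \delta v=Aj_1+\delta\dot v .
\]
The matrix $N$ of this quarter map has determinant one and diagonal entries
\[
N_{11}=-\frac{\tau}{4+3\tau},\qquad
N_{22}=-\frac{\tau(4+5\tau+2\tau^2)}{(4+3\tau)(4+\tau)} .
\]
With $J=\mathrm{diag}(1,-1)$, the two symmetries show that the full return map
has derivative $(JN^{-1}JN)^2$. Also
$\mathrm{tr}(JN^{-1}JN)=4N_{11}N_{22}-2$. Finally, $N_{11}N_{22}>0$ and
\[
1-N_{11}N_{22}=\frac{2(\tau+2)^2(8+6\tau-\tau^2)}{(4+3\tau)^2(4+\tau)}>0 .\qedhere
\]
\end{proof}

We use the following classical form of the Kolmogorov--Arnold--Moser (KAM)
theorem. Suppose a real-analytic area-preserving map has an elliptic fixed
point with Diophantine rotation number. Then each neighborhood of that point
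contains a bi-Lipschitz annulus $\Psi(\mathbb T\times[0,1])$ surrounding it,
such that $\Psi(\mathbb T\times\{c\})$ is invariant for all $c$ in a closed set
$\mathcal C$ of positive measure.

No twist hypothesis is needed here. If all Birkhoff invariants vanish, the map
is analytically conjugate to a rotation \cite{Russmann}. Otherwise the twist
theorem applies on small annuli \cite[\S\S32--34]{SM}, and its invariant
circles form a Whitney-smooth family of positive measure \cite{Poschel}.

\subsection{Main Theorem}

\begin{theorem}[Efficiency and inefficiency of averaged Signum]\label{thm:signum}
Run Signum under Assumptions~\ref{ass:F}, \ref{ass:noise} and~\ref{ass:sched}.
\begin{enumerate}
\item[\textnormal{(i)}] If $H$ is diagonal, then
$\sqrt n(\overline x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1})$.
\item[\textnormal{(ii)}] Let $d=2$ and $H=H_r$. For $r=1/2$, and for almost
every $r\in(1/3,(7+\sqrt{17})/16)$, the limiting variance of
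$\sqrt n\,(1,1)\cdot(\overline x_n-x^*)$ strictly exceeds its sandwich value.
The exceptional set of $r$ does not depend on the noise law.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The locally Lipschitz function $\varphi_i=-|p_i|q_i-H_{ii}q_i^3/3$
satisfies
\[
X\varphi_i=\operatorname{sign}(p_i)(|p_i|+H_{ii}q_i^2)
-H_{ii}q_i^2\operatorname{sign}(p_i)=p_i .
\]
Hence $\int p_i\psi=0$ for every compactly supported first integral. Apply
Theorems~\ref{thm:clt} and~\ref{thm:crit}.

(ii) The right side of \eqref{eq:trace} is a nonconstant rational function of
$\tau$, so $\vartheta/\pi$ is Diophantine for almost every $r$. At $r=1/2$ we
have $\tau=2$ and $2\cos\vartheta=-106/75$. This number is not an algebraic
integer, so the algebraic number $e^{i\vartheta}$ is not a root of unity. The
argument of such a number, divided by $\pi$, is Diophantine by Baker's lower
bound for linear forms in logarithms \cite[Theorem~3.1]{Baker}.

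Apply the KAM theorem in a neighborhood so small that $\int u\,ds>0$ along
every orbit segment from the section to its first return. For $z$ in the
section, let $\psi_0(z)$ be the measure of the set of $c\in\mathcal C$ whose
circle encloses $z$. This function is nonnegative, nonzero, Lipschitz,
compactly supported and invariant under the return map.

Extend $\psi_0$ along the flow. Extend it to other energies by the symmetry
$(q,p)\mapsto(\lambda q,\lambda^2p)$, which maps orbits to orbits. Multiply by a
nonnegative bump function of $\En$, supported in $(0,\infty)$. Transversality
of the crossings makes the result $\psi$ Lipschitz. It is therefore a compactly
supported first integral.

The flow preserves volume, so we may integrate first along the return segments.
This gives $\int(p_1+p_2)\psi=\int u\psi>0$. By Theorem~\ref{thm:crit},
$e^\top\Gamma e>0$ for $e=(1,1)$. Since $e$ is an eigenvector of $H_r$,
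Theorem~\ref{thm:clt} gives the claim.
\end{proof}

\begin{remark}[Inference]
In case (ii), sandwich Wald intervals for $x_1^*+x_2^*$ have limiting coverage
below their nominal level, even if $H$ and $S$ are known. The functional CLT
shows that the random-scaling intervals of \cite{Lee} remain asymptotically
valid in every case covered by Theorem~\ref{thm:clt}.
\end{remark}

\subsection{Side Variants}\label{sec:variants}

\begin{corollary}[Normalized momentum]\label{cor:euclid}
Under Assumptions~\ref{ass:F}, \ref{ass:noise} and~\ref{ass:sched},
Theorems~\ref{thm:clt} and~\ref{thm:crit} hold for $K(p)=|p|$. If $H$ is a
multiple of the identity, then $\Gamma=0$.
\end{corollary}

\begin{proof}
For $d=1$ this is Signum. For $d\ge2$, hyperplanes meet the sphere in null
sets, so $K$ is admissible.

If $H$ is a multiple of the identity, \eqref{eq:ham} is a central-force problem
with potential proportional to $|p|$. Its flow is smooth and volume preserving
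on the invariant set $\{q\wedge p\ne0\}$, which has full measure. First
integrals are therefore a.e.\ invariant under this flow. Each noncircular orbit
is planar and satisfies $p(s+T)=\mathrm{Rot}_\Theta\,p(s)$, where $T$ is its
radial period. The angle $\Theta$ is an analytic function of
$|q\wedge p|^2/\En^3$ and tends to $2\pi/\sqrt3$ at circular orbits. So
$\Theta\notin2\pi\mathbb Z$ almost everywhere, and then the time average of $p$
is zero. Averaging $\int p\psi$ along the flow shows that it vanishes.
\end{proof}

\begin{corollary}[Muon]
Under Assumptions~\ref{ass:F}, \ref{ass:noise} and~\ref{ass:sched},
Theorems~\ref{thm:clt} and~\ref{thm:crit} hold when $K$ is a sum of nuclear
norms of matrix blocks, each having a side of length at least three.
\end{corollary}

\begin{proof}
The polar factor of a standard Gaussian block is uniform on a Stiefel manifold,
or on an orthogonal group if the block is square. On each connected component
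the uniform law has mean zero and covariance proportional to the identity. For
square blocks this is Schur orthogonality for $SO(j)$, $j\ge3$. Hence no
nonconstant affine function vanishes on a whole component. By analyticity its
zero set is null. Independence of the blocks gives Assumption~\ref{ass:K}.
\end{proof}

\section{Conclusion}

Under our assumptions, a norm-based momentum method is efficient exactly when
the first integrals of its undamped dynamics carry no net momentum. Linear
updates have the corresponding property because their momentum is a time
derivative. Signum has it for diagonal Hessians and loses it for some
correlated ones.

Two limitations remain. The range of $\kappa$ in Assumption~\ref{ass:sched} is
narrow. It comes from the comparison between the algorithm and the diffusion,
and the rest of the slow-buffer regime is not treated here. Also, we have
decided the criterion only for particular pairs $(K,H)$. We have not decided it
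for Muon on general matrices or for generic Hessians in dimension $d\ge3$. In
those dimensions invariant tori no longer separate energy surfaces, so it is
natural to ask whether efficiency is typical.

\appendix

\section{Lyapunov Construction and Proofs of
Propositions~\ref{prop:mix} and~\ref{prop:cell}}\label{app:mix}

The forward operator of \eqref{eq:sde} is
$\cA f=-\eps^{-1}Xf+\dv(pf+\frac12S\nabla f)$. Functions in this appendix may be
complex valued.

\subsection{The Weight and the Semigroup}

Fix $\sigma\in\{1,2\}$ and set
\[
\Phi=\sigma R-\eps\Lambda\,\frac{q\cdot p}{R^2},
\]
where $\Lambda$ is chosen below. Let $\mathcal H_\sigma=L^2(e^{2\Phi})$, with
norm $\|\cdot\|$. Since $|q\cdot p|\le CR^3$, we have $|\Phi-\sigma R|\le R/4$
for small $\eps$.

\begin{lemma}[Two inequalities]\label{lem:ineq}
There are $\Lambda,R_0,c,C$ such that, for small $\eps$ and $f\in C_c^\infty$,
\begin{equation}\label{eq:garding}
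c(\|f\|^2+\|\nabla f\|^2)\le-\re\langle\cA f,f\rangle+C\int_{R\le R_0}|f|^2 .
\end{equation}
If $\psi\ge0$ is a bounded first integral with $\nabla\psi\in L^2$, then
\begin{equation}\label{eq:kato}
\fa(|f|,\psi)+\frac12\int\psi\,\frac{|\im(\bar f\nabla f)|_S^2}{(1+|f|)^3}
\le-\re\int_{f\ne0}\psi\,\frac{\bar f}{|f|}\,\cA f .
\end{equation}
\end{lemma}

\begin{proof}
With $h=e^\Phi f$, integration by parts gives
\[
-\re\langle\cA f,f\rangle=\frac12\int|\nabla h|_S^2+\int U|h|^2,\qquad
U=-\frac d2-\frac12|\nabla\Phi|_S^2+p\cdot\nabla\Phi-\eps^{-1}X\Phi .
\]
We have $p\cdot\nabla R=K/(2R)$, $|\nabla(q\cdot p/R^2)|\le C/R$ and
$X(q\cdot p)=2\En-3K$. If $\eps\Lambda$ is small, then $\nabla\Phi$ is bounded
and
\[
U\ge-C_0+\frac K{4R}+\Lambda\frac{2\En-3K}{R^2},
\]
with $C_0$ independent of $\Lambda$. Take $\Lambda=C_0+1$ and $R_0=12\Lambda$.
Then $U\ge1$ on $\{R\ge R_0\}$ and $U\ge-C$ everywhere. This
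proves \eqref{eq:garding}.

For \eqref{eq:kato}, put $f_\delta=(|f|^2+\delta^2)^{1/2}$, multiply $-\cA f$ by
$\psi\bar f/f_\delta$, and take real parts. The transport term is
$\eps^{-1}\int\psi X(f_\delta-\delta)=0$. The other terms equal
\begin{equation}\label{eq:katocalc}
\int\Bigl(p\frac{|f|^2}{f_\delta}+\frac12S\nabla f_\delta\Bigr)\cdot\nabla\psi
+\int\psi\frac{\delta^2}{f_\delta^2}\,p\cdot\nabla f_\delta
+\frac12\int\psi\frac{|\nabla f|_S^2-|\nabla f_\delta|_S^2}{f_\delta}.
\end{equation}
By dominated convergence, the first term tends to $\fa(|f|,\psi)$ and the
second to zero. The last fraction is at least
$|\im(\bar f\nabla f)|_S^2/f_\delta^3$.
\end{proof}

\begin{lemma}[Generation]\label{lem:gen}
The closure of $(\cA,C_c^\infty)$ generates $\cP_s$ on $\mathcal H_\sigma$, and
$\|\cP_s\|\le e^{Cs}$ uniformly for small $\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:garding}, $\cA-C$ is dissipative. To apply the Lumer--Phillips
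theorem, we show that $\lambda-\cA$ has dense range for large $\lambda$. Suppose
$\varphi$ is real, $e^{-\Phi}\varphi\in L^2$, and
$\lambda\varphi=\mathcal L\varphi$ in distributions, where
$\mathcal L=\eps^{-1}X-p\cdot\nabla+\frac12\dv S\nabla$.

The $q$-mollification $\varphi^\delta$ solves the same equation up to an error
$\dv b^\delta$, with $b^\delta=O(\delta)$ in $L^2_{\rm loc}$. Interior elliptic
regularity in $p$ gives $\varphi^\delta\in H^1_{\rm loc}$. Let
$w=\chi(R/n)e^{-\Phi}$, where $\chi$ is a nonincreasing smooth cutoff. Then
\[
-\int w^2\varphi^\delta\mathcal L\varphi^\delta
=\frac12\int|\nabla(w\varphi^\delta)|_S^2
+\int(\varphi^\delta)^2\Bigl(\frac{wXw}\eps-\frac d2w^2
-w\,p\cdot\nabla w-\frac12|\nabla w|_S^2\Bigr).
\]
The cutoff is annihilated by $X$, decreases along $p\cdot\nabla$, and has
gradient $O(1/n)$. So the bracket is at least $Uw^2-Cn^{-1}e^{-2\Phi}$, and it
vanishes off the support of $w$. The gradient term absorbs the error
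$\dv b^\delta$. Letting $\delta\to0$ and then $n\to\infty$ gives
$(\lambda-C)\int e^{-2\Phi}\varphi^2\le0$. Hence $\varphi=0$.

The resulting semigroup preserves integrals. By \eqref{eq:kato} with $\psi=1$,
its normalized resolvents contract $L^1$, and hence so does the semigroup. It
therefore maps probability densities to probability densities.

We now use the superposition principle \cite[Theorem~2.5]{Trevisan}. It states
that a narrowly continuous probability solution of a Fokker--Planck equation,
whose Borel coefficients are integrable against it, gives the marginals of a
solution of the martingale problem. Weak uniqueness for \eqref{eq:sde} then
identifies the semigroup with $\cP_s$.
\end{proof}

\subsection{Compactness and Rigidity}

\begin{lemma}[Compactness]\label{lem:compact}
Let $K$ be admissible, and let $f_n\in H^1$ have $f_n,\nabla f_n$ bounded in
$L^2$. Suppose
\begin{equation}\label{eq:approx}
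(i\omega_n+X)f_n=a_n+\dv b_n,\qquad \omega_n\in\R,\qquad
a_n,b_n\to0\text{ in }L^2,
\end{equation}
with all functions supported in one compact set. Then $(f_n)$ is precompact in
$L^2$.
\end{lemma}

\begin{proof}
Let $\theta$ be the Fourier variable dual to $q$. By the Kolmogorov--Riesz
theorem, it suffices to show, along any subsequence and for any $N_n\to\infty$,
that the $L^2$ mass at $|\theta|\ge2N_n$ tends to zero.

Use a smooth conical partition of unity. It is enough to prove $h_n\to0$ when
$h_n$ is obtained from $f_n$ by a bounded Fourier multiplier supported in
\[
\{|\theta|\ge N_n,\ |\theta_j|\ge|\theta|/(2\sqrt d)\}
\]
for a fixed $j$, whose derivatives of each positive order are $O(1/N_n)$. The
commutator of this multiplier with $X$, applied to $f_n$, is $O(1/N_n)$ in
$L^2$. So $h_n$ also satisfies \eqref{eq:approx}. All the bounds hold with any
polynomial weight in $q$, and the support in $p$ stays bounded.

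Put $A_n=(\omega_n-k(p)\cdot\theta)/(|\omega_n|+|\theta|)$. Define
$A_n^\delta$ in the same way from a mollification $k^\delta$ of $k$.
By \eqref{eq:approx}, $(\omega_n-k\cdot\theta)\hat h_n$ is bounded in
$L^2_\theta H^{-1}_p$. Testing it against
$A_n^\delta\hat h_n/(|\omega_n|+|\theta|)$ gives
$\int A_nA_n^\delta|\hat h_n|^2\to0$. Sobolev's inequality in $p$ makes
$\int|k-k^\delta||\hat h_n|^2$ small with $\delta$, uniformly in $n$. Thus
$\int A_n^2|\hat h_n|^2\to0$, and so
\begin{equation}\label{eq:char}
\int_{|\omega_n-k\cdot\theta|\ge\delta|\theta|}|\hat h_n|^2\to0
\qquad\text{for every }\delta>0 .
\end{equation}

\emph{Second alternative of Assumption~\ref{ass:K}.} In a fixed ball, the set
$\{p:|\omega-k(p)\cdot\theta|<\delta|\theta|\}$ has measure tending to zero with
$\delta$. This is uniform in $(\omega,\theta)$, by compactness of the set of
hyperplanes meeting a bounded set. Sobolev's inequality in $p$
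and \eqref{eq:char} give $h_n\to0$.

\emph{The $\ell_1$ norm.} Let $p^\flat$ be $p$ with the sign of $p_j$ reversed.
This reversal changes $k\cdot\theta$ by $2|\theta_j|$. Hence \eqref{eq:char}
gives $\int\min(|\hat h_n(\theta,p)|,|\hat h_n(\theta,p^\flat)|)^2\to0$. The
bound on $\nabla h_n$ gives
$\int_{|p_j|<\delta}|\hat h_n(\theta,p)-\hat h_n(\theta,p^\flat)|^2\le C\delta^2$.
Therefore
\[
\limsup_n\int_{|p_j|<\delta}|h_n|^2\le C\delta^2,\qquad
\limsup_n\int_{|p_j|<\delta}|q|^2|h_n|^2\le C\delta^{3/2}.
\]
The second bound follows from the first by H\"older's inequality with the
weight $|q|^8$.

Let $\beta=q_j\clip_1(p_j/\delta)$. Testing \eqref{eq:approx} for $h_n$ against
$\beta h_n$ and taking real parts gives $\int|h_n|^2X\beta\to0$. Outside the
slab $\{|p_j|<\delta\}$ we have $X\beta=-1$. Inside it,
$|X\beta|\le1+C|q|^2/\delta$. Thus $\limsup\int|h_n|^2\le C\sqrt\delta$, and
$\delta$ is arbitrary.
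\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\omega\in\R$.
\begin{enumerate}
\item[\textnormal{(i)}] A bounded function $u$ with $\nabla u=0$ and
$Xu=i\omega u$ is constant.
\item[\textnormal{(ii)}] Let $v\not\equiv0$ satisfy
$\|v\|_{(1/2)}+\|\nabla v\|_{(1/2)}<\infty$, $Xv=i\omega v$ and
$\im(\bar v\nabla v)=0$. Suppose $\fa(|v|,\psi)=0$ for all bounded
$\psi\in\cJ$. Then $|v|>0$ a.e., $\nabla|v|/|v|\in L^2_{\rm loc}$, and $v/|v|$
is constant. In particular $\int v\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $u=u(q)$ and $-k(p)\cdot\nabla_qu=i\omega u$ for a.e.\ $p$. Since $k$
is odd a.e., both sides vanish. The essential range of $k$ spans $\R^d$,
because $K$ is a norm. So $\nabla_qu=0$.

(ii) By the chain rule, $w=|v|\in\cJ$. Take $\psi=\chi(\En)^2/(w+\delta)$, with
$\chi$ smooth and compactly supported. The identity $\fa(w,\psi)=0$ and the
Cauchy--Schwarz inequality give
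$\int\chi^2|\nabla w|^2/(w+\delta)^2\le C_\chi$. Thus
$\mathbf 1_{w>0}\nabla w/w\in L^2_{\rm loc}$.

Let $u_\delta=v/(w+\delta)$. The chain rule gives $Xu_\delta=i\omega u_\delta$.
Since $\im(\bar v\nabla v)=0$, we also have
$|\nabla u_\delta|=\delta|\nabla w|/(w+\delta)^2$, which tends to zero in
$L^2_{\rm loc}$. By (i), the limit $\mathbf 1_{w>0}\,v/w$ is constant. This
constant is nonzero.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
We claim that for small $\eps$, all $\re\lambda\ge0$ and all $f\in C_c^\infty$,
\begin{equation}\label{eq:resolvent}
\|f\|\le C\Bigl(\|(\lambda-\cA)f\|+\Bigl|\int f\Bigr|\Bigr).
\end{equation}
Otherwise there are $\eps_n\to0$, $\lambda_n$ and $f_n$ with $\|f_n\|=1$ for
which the bracket tends to zero. By \eqref{eq:garding}, $\re\lambda_n$ and
$\|\nabla f_n\|$ are bounded, and $\int_{R\le R_0}|f_n|^2\ge c$ for large $n$.

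Multiply the equation for $f_n$ by $\eps_n\chi(\En)$. This shows that
$\chi(\En)f_n$ satisfies \eqref{eq:approx} with $\omega_n=\eps_n\im\lambda_n$.
By Lemma~\ref{lem:compact}, a subsequence of $f_n$ converges in
$L^2_{\rm loc}$ to some $v\not\equiv0$. The functions and their $p$-gradients
also converge weakly for $\|\cdot\|_{(3/4)}$. Hence $\int v=0$. Testing against
a function not orthogonal to $v$ shows that $\omega_n$ converges. So
$Xv=i\omega v$ for a real $\omega$.

For $f_n$, the right side of \eqref{eq:kato} is at most
$\|\psi\|_\infty\|(\lambda_n-\cA)f_n\|_{L^1}$, which tends to zero. The choice
$\psi=1$ gives $\im(\bar v\nabla v)=0$. For bounded $\psi\in\cJ$, the choices
$\|\psi\|_\infty\pm\psi$ give $\fa(|v|,\psi)=0$. Lemma~\ref{lem:rigid}(ii) now
contradicts $\int v=0$. This proves \eqref{eq:resolvent}.

By closure, \eqref{eq:resolvent} holds on the domain of $\cA$. Restrict $\cA$ to
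the subspace $\{\int f=0\}$. Its resolvent exists for large $\lambda$.
By \eqref{eq:resolvent} and connectedness, it exists and is uniformly bounded
on $\re\lambda\ge0$. The quantitative Gearhart--Pr\"uss theorem \cite{HS}
states that such a bound, together with $\|\cP_s\|\le e^{Cs}$, implies
exponential decay with constants depending only on these two bounds. Thus
$\|\cP_sf\|\le Ce^{-cs}\|f\|$ on this subspace, for $\sigma=1,2$.

For a fixed smooth, compactly supported, even probability density $f$, it
follows that $\cP_sf$ converges in $\mathcal H_2$. The limit $f_\eps$ is
invariant, even and uniformly bounded in $\mathcal H_2$. The stated bounds
follow from $|\Phi-\sigma R|\le R/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
\emph{Existence.} The components of $pf_\eps$ have integral zero and are
bounded in $\mathcal H_1$. So $y_\eps=\int_0^\infty\cP_s(pf_\eps)\,ds$ is
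bounded in $\mathcal H_1$ and solves $-\cA y_\eps=pf_\eps$.
By \eqref{eq:garding}, $\nabla f_\eps$ and $\nabla y_\eps$ are bounded too.

For $\psi\in\cJ$ we have $-\int\psi\cA f=\fa(f,\psi)$, first on $C_c^\infty$
and then on the domain of $\cA$. Also $Xf_\eps$ and $Xy_\eps$ are $O(\eps)$ as
distributions. Every weak limit point $(f_*,y)$ therefore consists of elements
of $\cJ$ and solves \eqref{eq:cell}, with the stated normalizations. Since
$f_*\ge0$, Lemma~\ref{lem:rigid}(ii) gives the claims about $f_*$.

\emph{Uniqueness.} Let $v\in\cJ$ satisfy $\fa(v,\cdot)=0$ on $\cJ$ and
$\int v=0$. For bounded $\psi\in\cJ$, test with
$(\|\psi\|_\infty\pm\psi)v/\sqrt{v^2+\delta^2}$. The
calculation \eqref{eq:katocalc} gives $\fa(|v|,\psi)=0$. By
Lemma~\ref{lem:rigid}(ii), $v=0$.

\emph{Covariance.} The mean of $Y^\circ_T$ is zero because $f_\eps$ is even.
Let $Z=T^{-1/2}\int_0^Tp_s\,ds$ and $G=T^{-1/2}B_T$. By
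Proposition~\ref{prop:mix},
\[
\mathrm{Cov}\,Z=\int(py_\eps^\top+y_\eps p^\top)+O(1/T)\to\Gamma .
\]
It remains to show $\E ZG^\top\to0$. For $|e|\le1$, the density
$D=\exp(e\cdot G-|e|_S^2/2)$ adds the constant drift $Se/\sqrt T$ to $p$. The
translation $q\mapsto q+\eps H^{-1}Se/\sqrt T$ removes this drift and changes
only the initial law. The translated density has bounded $\|\cdot\|_{(5/4)}$
norm, so Proposition~\ref{prop:mix} gives $\E[ZD]=O(T^{-1/2})$. Since
$\|D-1-e\cdot G\|_2\le C|e|^2$,
\[
|\E[Z\,(e\cdot G)]|\le C(T^{-1/2}+|e|^2).
\]
Taking $|e|=T^{-1/4}$ gives $\E ZG^\top=O(T^{-1/4})$.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\subsection{Comparison on One Block}

Fix a large $t$. In this subsection $\rho=\rho_t$, $\ell=\ell_t$ and
$\eps=\ell^{-1/2}$. The use of a feedback drift followed by Girsanov's theorem
is a generalized coupling, as in \cite{KS}.

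\begin{lemma}[Block coupling]\label{lem:block}
Let $I$ be an interval of integers in $[t+\ell^{2/3}/\rho,\ t+\ell/\rho)$, and
put $Y=\sqrt\rho\sum_{j\in I}(m_{j-1}-\xi_j^*)$. On an extension of the
probability space there is a copy $Y^\circ$ of $Y^\circ_{\rho|I|}$, independent
of $\cF_{t-1}$, such that, uniformly in $I$,
\[
\E|Y-Y^\circ|\le C\ell^{10}\sqrt\rho,\qquad \E|Y-Y^\circ|^2=o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the algorithm is an approximate solution.}
For $s\in[j\rho,(j+1)\rho)$, let $P(s)=m_{t+j-1}/\sqrt\rho$ and
$V(s)=H\Delta_{t+j}/\sqrt\rho$. Thus $V$ corresponds to $\eps^{-1}Hq$. Cover
$[0,\ell+1]$ by $O(\ell^2)$ cells $[s_i,s_{i+1}]$ of length $\tau=J\rho$, where
$J=\lfloor1/(\ell\rho)\rfloor$. Lemma~\ref{lem:apriori} gives
$|P|+|V|\prec\ell$ uniformly on these cells.

We use the strong approximation of G\"otze and Zaitsev \cite{GZ}. Given $J$
centered i.i.d.\ vectors with nonsingular covariance and finite $r$th moment,
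$r>2$, it provides a coupling with Gaussian vectors of the same covariance. The
maximal difference of the partial sums has $r$th moment at most $CJ$.

Apply this independently in each cell, with $r$ large, and interpolate by
Brownian bridges. We obtain a Brownian motion $B$ of covariance $S$. With
probability $1-O(1/t)$, it stays within $C\ell^3\sqrt\rho$ of the rescaled
partial sums $\sqrt\rho\sum\xi_j^*$.

Let $\mathcal G_i$ be generated by $\cF_{t-1}$, the samples and Brownian
increments in the cells before $s_i$, and an independent vector $U_0$ uniform
in the unit ball of $\R^{2d}$. Then $(V(s_i),P(s_i))$ is
$\mathcal G_i$-measurable. The process $B$ is Brownian for the filtration equal
to $\mathcal G_i\vee\sigma(B_u:u\le s)$ on $[s_i,s_{i+1})$. This remains true
although the coupling inside a cell need not be adapted.

Put $\delta=\ell^4\sqrt\rho$. With probability $1-O(1/t)$, for all $s$,
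\begin{equation}\label{eq:resid}
\Bigl|P(s)-P(0)-\int_0^s(V-P)-B_s\Bigr|\le\delta,\qquad
\Bigl|V(s)-V(0)+\ell H\int_0^sk(P)\Bigr|\le\delta .
\end{equation}
Indeed, the relative variation of the schedules over the block is
$O(\ell/(t\rho))=O(\ell\sqrt\rho)$, because $\gamma\le2/3$. It contributes
$\prec\ell^3\sqrt\rho$. The Taylor remainder contributes
$\prec\ell^3\sqrt\rho$, and the martingale formed from $\xi_j-\xi_j^*$
contributes $\prec\ell^{3/2}\sqrt\rho$. Rounding of time indices contributes
$\prec\sqrt\rho$.

\emph{Step 2: a controlled diffusion.}
Start from $(\tilde V,\tilde P)(0)=(V,P)(0)+\delta U_0$ and solve
\[
d\tilde P=\bigl(\tilde V((s-\delta)_+)-\tilde P+v\bigr)ds+dB,\qquad
d\tilde V=-\ell Hk(\tilde P)\,ds .
\]
Write $D=P-\tilde P$ and $W=V-\tilde V$. On cell $i$, the control $v$ is the
projection of $W(s_i)+D(s_i)/\tau$ onto the ball of radius $\ell^3\delta$.
Because of the delay, these equations can be solved step by step, and the
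solution is adapted.

Define
$\tilde B_s=B_s+\int_0^s\bigl(v+\tilde V((u-\delta)_+)-\tilde V(u)\bigr)du$.
The integrand is $O(\ell^3\delta)$, and $(\eps H^{-1}\tilde V,\tilde P)$
solves \eqref{eq:sde} driven by $\tilde B$. Apply Girsanov's theorem and
Pinsker's inequality, conditionally on $\cF_{t-1}$. The law of
$(\tilde P,\tilde B)$ is within total variation $C\ell^{7/2}\delta$ of the law
of $(p,B)$ for the diffusion with the same initial distribution.

With probability $1-O(1/t)$ we have $|V(0)|+|P(0)|\le\ell^{1.1}$. The initial
density is then supported in $\{R\le C\ell^{0.6}\}$, and its
$\|\cdot\|_{(5/4)}$ norm is at most $t^Ce^{C\ell^{0.6}}$. By
Proposition~\ref{prop:mix}, the diffusion is within total variation $1/t$ of
stationarity after time $\ell^{2/3}$.

\emph{Step 3: the discontinuities of $k$.}
For $r>0$, set $r'=2r\sqrt d$ and
\[
o_r(p)=\frac1r\sum_{j=1}^d\bigl(K(p+r'e_j)+K(p-r'e_j)-2K(p)\bigr).
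\]
We claim that $|k(p')-k(p)|\le o_r(p)$ whenever $|p'-p|\le r$. The function
$z\mapsto K(p+z)-K(p)-k(p)\cdot z$ is convex and nonnegative. It is at most
$r\,o_r(p)$ on the convex hull of the points $\pm r'e_j$, which contains the
ball of radius $2r$. So its subgradients on the ball of radius $r$ are bounded
by $o_r(p)$, as claimed.

Since $K$ is Lipschitz, the mean of $o_r$ under any Gaussian law with
covariance $\succeq cuI$ is at most $Cr/\sqrt u$. For an Ornstein--Uhlenbeck
process with constant forcing and any starting point, the Markov property then
bounds the $j$th moment of $\int_0^\tau o_r$ by $j!(Cr\sqrt\tau)^j$.

Given $\mathcal G_i$, the process $\tilde P$ on cell $i$ is such a process with
an additional drift of size at most $C\ell\tau\le C$. Girsanov's theorem and
the Cauchy--Schwarz inequality give
$\|\int_{s_i}^{s_{i+1}}o_r(\tilde P)\|_j\le C_jr\ell^{-1/2}$. Take a union bound
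over the cells and over dyadic $r\in[\delta,1]$. With probability $1-O(1/t)$,
for every $i$,
\begin{equation}\label{eq:osc}
\int_{s_i}^{s_{i+1}}|k(P)-k(\tilde P)|\le2\ell^{-1/4}r_i,\qquad
r_i:=\delta+\sup_{[s_i,s_{i+1}]}|D| .
\end{equation}
When $r_i>1$, this bound follows directly from the boundedness of $k$.

\emph{Step 4: the control keeps the paths together.}
Work on the event where \eqref{eq:resid} and \eqref{eq:osc} hold. On cell $i$,
$|W(s)-W(s_i)|\le2\delta+C\ell^{3/4}r_i$. If the projection defining $v$ is
inactive there, subtracting the equations for $P$ and $\tilde P$ gives
\[
\Bigl|D(s)-\Bigl(1-\frac{s-s_i}\tau\Bigr)D(s_i)\Bigr|
\le C\delta+C\ell^{-1/4}r_i .
\]
For large $t$, this implies $r_i\le2|D(s_i)|+C\delta$ and
$|D(s_{i+1})|\le\frac12|D(s_i)|+C\delta$. By induction, $r_i\le C\delta$ and
\[
|W(s_i)|\le2\delta+Ci\,\ell^{3/4}\delta\le C\ell^{11/4}\delta .
\]
These bounds keep the projection inactive on the next cell, which closes the
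induction. Hence $\sup|D|\le C\delta$.

\emph{Step 5: moments.}
Let $\tilde Y=\int\tilde P\,ds-\int d\tilde B$, taken over the time interval
corresponding to $I$. By Steps 1--4,
$|Y-\tilde Y|\le C\ell^4\delta$ with probability $1-O(1/t)$. Use a conditional
maximal coupling in Step 2. We obtain $Y^\circ$, with the stationary law given
$\cF_{t-1}$, such that
\[
\mathbb P\bigl(|Y-Y^\circ|>C\ell^8\sqrt\rho\bigr)\le C\ell^{15/2}\sqrt\rho .
\]
Also $|Y|+|Y^\circ|\prec\ell^2$, by Lemma~\ref{lem:apriori} and
Proposition~\ref{prop:mix}. H\"older's inequality with a large exponent gives
$\E|Y-Y^\circ|\le C\ell^{10}\sqrt\rho$ and
$\E|Y-Y^\circ|^2\le C(\ell^{16}\rho+\ell^{12}\sqrt\rho)$. The last bound tends
to zero because $\kappa<1/60$.
\end{proof}

\subsection{Combining the Pieces}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:clt}]
By \eqref{eq:decomp}, it suffices to prove a functional CLT with covariance
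$S+\Gamma$ for $w_j=m_{j-1}-\xi_j^*$. Starting from a large $t_1$, put
$t_{i+1}=t_i+\lfloor\ell_{t_i}/\rho_{t_i}\rfloor$. Split $[t_i,t_{i+1})$ into an
initial gap of length $\lceil\ell_{t_i}^{2/3}/\rho_{t_i}\rceil$ and a main part
$I_i$. There are $O(n\rho_n/\ell_n)$ blocks before time $n$. Partial sums of
$w_j$ within a block are uniformly $\prec\ell_n^2\rho_n^{-1/2}$, so they are
$o_P(\sqrt n)$.

Apply Lemma~\ref{lem:block} to each main part with $t=t_i$. Apply it to each
gap with $t=t_i-\lfloor\ell_{t_i}/(2\rho_{t_i})\rfloor$, a time that lies after
the preceding gap. Center each sum by its conditional mean given the
corresponding $\cF_{t-1}$. Since $Y^\circ$ is centered and independent of
$\cF_{t-1}$, each conditional mean has $L^1$ norm at most $C\ell_n^{10}$. Their
total is $O(n\rho_n\ell_n^9)=o(\sqrt n)$, because $9\kappa<\gamma-\frac12$.

The centered gap sums are martingale differences. By
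Proposition~\ref{prop:cell} and Lemma~\ref{lem:block}, their total variance is
at most a constant times the total length of the gaps, which is $o(n)$. Doob's
inequality shows that they are negligible.

The centered main sums $Z_i$ are also martingale differences. The same two
results give
\[
\E\bigl|\E[Z_iZ_i^\top\mid\cF_{t_i-1}]-|I_i|(S+\Gamma)\bigr|=o(|I_i|).
\]
So the predictable covariance up to time $nu$, divided by $n$, converges in
probability to $u(S+\Gamma)$. Finally,
$\sum_{t_i\le n}\E|Z_i|^4\le Cn\ell_n^8/\rho_n=o(n^2)$. This Lyapunov condition
and the martingale functional CLT \cite{HH} complete the proof.
\end{proof}

\end{document}
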